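# The Price of Conditional Coverage for Top-$n$ Performance After Active Data Collection

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural summary of a black-box optimization run is the average true value of its $n$ best-looking evaluations among $N$. Post-ADC inference gives a confidence interval for this average with exact coverage conditional on the queried points and the selected set. We ask how short a conditionally valid interval can be as $n$ and $N$ grow. For $\log N\ll n\le N^{1-\epsilon}$, we show that after the tree-structured Parzen estimator (TPE) the exact interval is asymptotically uninformative. Short intervals are possible only if coverage may be conservative and the objective is bounded. Under these two concessions, and without repeated queries, we determine the minimax length with its sharp constant. For polynomially large $n$, it is $\sqrt{2\log(N/n)}$ times the naive length, whatever the bound. For $(\log N)^k\ll n\ll(\log N)^{k+1}$, it is smaller by the factor $\sqrt{k/(k+1)}$. The optimal interval is valid in finite samples and estimates the selection bias from the evaluations that were not selected. It is as short after TPE as after random search.

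## 1 Introduction

Data gathered by an optimizer are often reused to report how good its best findings are. The report is biased twice, because the responses decide both where to evaluate and which evaluations to report. Nishino, Shiraishi, Katsuoka and Takeuchi [1] correct for both steps of such an active data collection (ADC) analysis. They condition on the trajectory, the selected target and a residual statistic, and obtain exact intervals with no assumption on the objective function.

One of their two main examples is *top-$n$ performance*, the average true value of the $n$ evaluations with the largest responses. This resembles a one-sample problem, so its interval might be expected to shrink like $n^{-1/2}$. We ask whether averaging over many winners helps once coverage must hold conditionally, and by how much.

For the exact interval it does not help at all. Asymptotically, that interval covers every value in the range of the objective with the same probability as the true value. The cause, however, is not conditional coverage itself. Suppose that the objective has a known bound and that coverage may exceed $1-\alpha$. Then the shortest conditionally valid interval has length

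$$
(2+o(1))\,z\sigma\sqrt{\frac{k}{k+1}\cdot\frac{2\log(N/n)}{n}},\qquad (\log N)^k\ll n\ll(\log N)^{k+1}. \tag{1}
$$

Here $\sigma^2$ is the noise variance and $z$ is the upper $\alpha/2$ normal quantile. The factor $k/(k+1)$ is replaced by $1$ when $n$ exceeds every power of $\log N$.

The construction rests on a balance at the cutoff between winners and losers. The bias of the winners is their total density at the cutoff. Conditionally on the selection, this nearly equals the total density of the losers there. The losers are far more numerous, so their density is much easier to estimate.

**Related work.** Truncated-normal selective inference is developed in [2, 3] and applied to the largest Gaussian observations in [4, 5]; see [6] for a review. Kivaranovic and Leeb [7] show that these intervals typically have infinite expected length. For a single winner, Hoff and Tokdar [8] extend this to all conditionally valid intervals. They then use the unselected groups to build empirical Bayes intervals with approximate conditional coverage. Other remedies weaken the coverage requirement [5] or randomize the selection [9]. Chen and Andrews [10] find optimal conditional procedures for batched experiments with finitely many arms. We keep both the selection rule and finite-sample conditional coverage, and we are not aware of an earlier consistent interval or minimax length in this setting.

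Correcting selected means through a density is the idea behind Tweedie's formula [11]. Sums of selected means are estimated unconditionally in [12, 13]. We also borrow the completeness argument of [3, 8], and the pairing of polynomial approximation with moment-constrained priors, as in [14].

**Contributions.** First, in §3, we show that exact coverage, or coverage for unbounded objectives, rules out short intervals. Second, in §4, we construct a finite-sample valid interval of length (1) after TPE. Third, in §5, we prove a matching lower bound for every ADC rule that does not repeat queries, and show that consistency requires $n/\log N\to\infty$.

## 2 Active Data Collection

An ADC rule chooses each query $x_{s+1}$ from a finite set $\mathcal X$ as a measurable function of $(x_1,y_1),\dots,(x_s,y_s)$. Any auxiliary randomness is fixed in advance. The rule and $\mathcal X$ may depend on the budget $N$. We write $\mathcal T=(x_1,\dots,x_N)$ for the trajectory and $[s]=\{1,\dots,s\}$.

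Fix $\gamma\in(0,1)$, and let $H_s$ be the set of indices of the $\lceil\gamma s\rceil$ largest among $y_1,\dots,y_s$.

**Definition 2.1.** A rule is *TPE-type* if $x_{s+1}$ depends on the responses only through $H_1,\dots,H_s$. It is *non-repeating* if $x_1,\dots,x_N$ are always distinct.

**Example 1: TPE.** TPE [15], as formulated in [1], maximizes the ratio of kernel density estimates built from $H_s$ and $[s]\setminus H_s$. It is TPE-type for every kernel and initial design. It is non-repeating if the maximization is restricted to unqueried points.

**Example 2: Random search.** A design fixed in advance is TPE-type. It is non-repeating if it is drawn without replacement.

## 3 Target of Inference and Difficulty of Exact Inference

### 3.1 Data Model

We observe $Y_t=\mu_t+\varepsilon_t$, where $\mu_t=f(x_t)$ and the $\varepsilon_t$ are i.i.d. $N(0,\sigma^2)$ with known $\sigma$. We rescale so that $\sigma=1$. Except in Proposition 5.1, we assume for a fixed $\epsilon>0$ that

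$$
n/\log N\to\infty,\qquad n\le N^{1-\epsilon}.
$$

Put $u=\sqrt{2\log(N/n)}$, so that $u^2\asymp\log N$ and $u^2=o(n)$. Let $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ be the standard normal density, distribution function and tail, and let $r=\phi/\bar\Phi$.

### 3.2 Target of Inference and Validity Goals

Let $I$ be the set of indices of the $n$ largest responses, which we call the *winners*. The target and its naive estimate are

$$
\Delta=\frac1n\sum_{t\in I}\mu_t,\qquad \bar Y_I=\frac1n\sum_{t\in I}Y_t .
$$

The *cutoff* $U$ is the $(n+1)$-st largest response. A *selection event* fixes the value of $(\mathcal T,I)$.

**Definition 3.1.** Let $0<B\le\infty$. An interval $C=C(Y)$ is *$B$-valid* if

$$
\mathbb P_f(\Delta\in C\mid\mathcal T,I)\ge1-\alpha\quad\text{a.s.}
$$

for every $f:\mathcal X\to\mathbb R$ with $|f|\le B$. It is *exact* if equality always holds.

The post-ADC interval of [1] inverts the truncated normal law of $\bar Y_I$ given $\mathcal T$, $I$ and the residual $\mathcal Q=Y-\bar Y_I\mathbf 1_I$. It is exact and $\infty$-valid.

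### 3.3 Why Exact Inference Fails

Either of these two properties prevents an interval from being short.

**Theorem 3.1.** *Fix $B<\infty$. Let $C$ be the post-ADC interval or, if the rule is non-repeating, any exact $B$-valid interval. Let $|f|\le B$, and suppose that the rule is TPE-type or that $f$ is constant. Then*

$$
\mathbb P_f(\delta\in C)\to1-\alpha\qquad\text{for every }\delta\in(-B,B).
$$

*Moreover, the post-ADC $p$-value for $\Delta\le0$ converges in law to $\mathrm{Unif}(0,1)$.*

**Theorem 3.2.** *Let the rule be non-repeating, let $C$ be $\infty$-valid, and let $f\equiv c$. Then $\liminf\mathbb P_f(\delta\in C)\ge1-\alpha$ for every $\delta<c$.*

The proofs are in Appendices A.3 and A.4. From now on, $B$ is finite and fixed, and we allow conservative coverage.

## 4 Selective Inference for Top-$n$ Performance

### 4.1 Conditioning on the Selection Event

Set $\ell=u/4$ and $S=\{t:Y_t>\ell\}$. Let $\mathcal R$ be the event that

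$$
|S\cap[s]|\le\lceil\gamma s\rceil\ \text{ for all } s\le N,\qquad |S|>n,\qquad \Big|\log\frac{|S|}N+\frac{\ell^2}2\Big|\le(B+1)\ell .
$$

On $\mathcal R$, let $j_*$ be the index with $Y_{j_*}=U$, and let $J=S\setminus(I\cup\{j_*\})$ be the remaining losers above $\ell$.

**Lemma 4.1.** *We have $\mathbb P_f(\mathcal R)\to1$ uniformly over all rules and all $|f|\le B$. For a TPE-type rule, $\mathcal T$ is a function of $(S,Y_{S^c})$ on $\mathcal R$. On that event, given $(S,Y_{S^c},I,j_*)$, the vector $Y_S$ has density proportional to*

$$
\prod_{t\in S}\phi(y_t-\mu_t)\cdot\mathbf 1\{\ell<y_{j_*},\ \ \ell<y_j<y_{j_*}\ (j\in J),\ \ y_i>y_{j_*}\ (i\in I)\}. \tag{2}
$$

Up to relabeling, the law (2) depends only on $\theta=(|S|,\mu_S)$, and we denote it by $\mathbb P_\theta$. Here $|S|$ ranges over the values allowed by $\mathcal R$, and $\mu_S\in[-B,B]^S$. For $v>\ell$, define

$$
p_+(v)=\sum_{t\in I}r(v-\mu_t),\qquad p_-(v)=\sum_{t\in J}w_t(v),\qquad w_t(v)=\frac{\phi(v-\mu_t)}{\Phi(v-\mu_t)-\Phi(\ell-\mu_t)} .
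$$

Given $U$, the bias of $\bar Y_I$ is $p_+(U)/n$. The next lemma is the balance described in §1.

**Lemma 4.2.** *There is a constant $K=K(B)$ such that, uniformly in $\theta$, $\mathbb P_\theta(|U-u|\le K)\to1$ and*

$$
\frac{p_+(U)-p_-(U)}{u\sqrt n}\Rightarrow N(0,1).
$$

The lemmas are proved in Appendices A.2 and A.5.

### 4.2 Selective Confidence Intervals

**Estimating the bias from the losers.** Let $m=\lceil4\log N/\log\log N\rceil$. Let $e_0,\dots,e_m$ be the orthonormal Legendre polynomials of $L^2([\ell,2\ell])$, and put $K_m(y,v)=\sum_{j\le m}e_j(y)e_j(v)$. We extrapolate from the window $[\ell,2\ell]$ to the cutoff:

$$
\hat p_-=\sum_{t\in J}\frac{\phi(U)}{\phi(Y_t)}\,K_m(Y_t,U)\,\mathbf 1\{Y_t\le2\ell\}.
$$

**Estimating the bias from the winners.** For an integer $k\ge1$, let $\psi_v$ be the polynomial of degree at most $k$ satisfying

$$
\int_0^\infty\psi_v(x)\,x^je^{-vx-x^2/2}\,dx=\mathbf 1\{j=0\},\qquad j=0,\dots,k .
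$$

Put $\hat p_+=\sum_{t\in I}\psi_U(Y_t-U)$.

As estimates of $p_+(U)$, the two statistics have asymptotically independent errors, with variances $nu^2$ and $knu^2$. We combine them with inverse-variance weights:

$$
\hat\Delta=\bar Y_I-\frac{\kappa\,\hat p_-+(1-\kappa)\,\hat p_+}{n},\qquad \kappa=\frac k{k+1}.
$$

For $k=\infty$, we take $\kappa=1$ and omit $\hat p_+$. Let $\rho_N$ be the smallest number such that $\sup_\theta\mathbb P_\theta(|\hat\Delta-\Delta|>\rho_N)\le\alpha$. It depends on neither the data nor $f$. Define

$$
C^*=[\hat\Delta-\rho_N,\ \hat\Delta+\rho_N]\ \text{ on }\mathcal R,\qquad C^*=[-B,B]\ \text{ otherwise}.
$$

**Theorem 4.1.** *For every TPE-type rule, $C^*$ is $B$-valid at every sample size. If $k=\infty$, or if $k$ is finite and $n=o((\log N)^{k+1})$, then*

$$
\rho_N\sim z\,u\sqrt{\kappa/n}.
$$

*In these cases, replacing $\rho_N$ by $zu\sqrt{\kappa/n}$ gives conditional coverage at least $1-\alpha-o(1)$, uniformly over $|f|\le B$ and over selection events.*

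The proof is in Appendix A.6.

## 5 Optimal Length of Selective Confidence Intervals

Call a sequence $L_N$ *attainable* if there are $B$-valid intervals $C$ with $\inf_{|f|\le B}\mathbb P_f(|C|\le L_N)\to1$.

**Theorem 5.1.** *Let the rule be non-repeating, let $k\ge1$ be an integer, and suppose that $n/(\log N)^k\to\infty$. Then every attainable sequence satisfies*

$$
\liminf_{N\to\infty}\frac{L_N\sqrt n}{u}\ge2z\sqrt{\frac k{k+1}} .
$$

Theorems 4.1 and 5.1 together prove (1) for every non-repeating TPE-type rule. When $n$ exceeds every power of $\log N$, we apply Theorem 5.1 with each finite $k$. In particular, for $n\sim N^a$ with $0<a<1$, the optimal length is

$$
(2+o(1))\,z\sigma\sqrt{2(1-a)\,(\log N)/n}.
$$

The constant involves neither $B$, nor $\gamma$, nor the kernel. It is the same for random search, so the adaptivity of TPE costs nothing to first order.

Our standing assumption $n/\log N\to\infty$ is necessary for consistency.

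**Proposition 5.1.** *Let the rule be non-repeating, let $1\le n=O(\log N)$, and let $f\equiv0$. Every $B$-valid interval satisfies*

$$
\liminf_{\delta\downarrow0}\ \liminf_{N\to\infty}\ \mathbb P_f(\delta\in C)\ge1-\alpha .
$$

*Hence, for $\alpha<1/2$, no attainable sequence tends to zero.*

The proofs are in Appendices A.7 and A.8.

## 6 Discussion and Limitations

Top-$n$ performance can be learned under conditional coverage, at a cost of $\sqrt{2\log(N/n)}$ in length when $n$ is polynomially large. This requires giving up exact coverage and assuming some bound on the objective.

Several limitations remain. First, the length results are asymptotic and need $u$ to be large compared with $B/\sigma$. We report no experiments and make no claim that $C^*$ is short at small budgets. We also give no efficient algorithm for the finite-sample half-width $\rho_N$. Second, the lower bounds for general intervals assume distinct queries, and heavy replication may permit shorter intervals. Third, the upper bound does not cover GP-UCB, which uses the values of the largest responses. Finally, we do not determine the constant at the transitions $n\asymp(\log N)^k$, and we do not treat $n=N^{1-o(1)}$.

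## Appendix A Proofs

### A.1 Preliminaries

We use the standard facts

$$
\frac1{r(a)}=\int_0^\infty e^{-ax-x^2/2}dx,\qquad 0<r'<1,\qquad a<r(a)<a+1\quad(a\ge0).
$$

If $Y\sim N(\mu,1)$ is conditioned on $Y>v$, then it has mean $\mu+r(v-\mu)$ and variance at most $1$. The excess $Y-v$ then has density $r(v-\mu)e^{\mu x}e^{-vx-x^2/2}$. Throughout, $\mathsf E$ is a standard exponential variable. Implicit constants may depend on $B,k,\epsilon$ and other fixed parameters. Uniformity in $\theta$ is proved by arguing along an arbitrary sequence $\theta_N$.

For a non-repeating rule, every $\mu\in[-B,B]^N$ arises from some $|f|\le B$ on every selection event. Write $\bar\mu_I=n^{-1}\sum_{t\in I}\mu_t$. Summing the coverage requirement over trajectories shows that a $B$-valid interval satisfies

$$
\int_{\{y:\ I(y)=I\}}\big(\mathbf 1\{\bar\mu_I\in C(y)\}-(1-\alpha)\big)\prod_{t=1}^N\phi(y_t-\mu_t)\,dy\ge0 \tag{3}
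$$

for every $I$ and every such $\mu$. We may therefore integrate (3) against any finite positive measure on $\mu$, chosen separately for each $I$, and sum over $I$.

Let $\Psi$ be the sum of the Laguerre polynomials of degrees $0,\dots,k$. These are orthonormal for $e^{-\xi}d\xi$ and equal $1$ at zero. Hence $\mathbb E[\Psi(\mathsf E)P(\mathsf E)]=P(0)$ for every polynomial $P$ of degree at most $k$. In particular,

$$
\mathbb E\Psi(\mathsf E)=1,\qquad \mathbb E\Psi(\mathsf E)^2=\Psi(0)=k+1. \tag{4}
$$

### A.2 Proof of Lemma 4.1

For every rule,

$$
\{t:\varepsilon_t>\ell+B\}\subset S\subset\{t:\varepsilon_t>\ell-B\}.
$$

The running averages of $\mathbf 1\{\varepsilon_t>\ell-B\}$ form a reverse martingale. By the maximal inequality, they ever exceed $\gamma$ with probability at most $\bar\Phi(\ell-B)/\gamma\to0$.

The two outer sets have binomial sizes with means $N\exp(-\ell^2/2\mp B\ell+O(\log\ell))$. These means are of larger order than $n=Ne^{-8\ell^2}$. The other two conditions in $\mathcal R$ thus follow from Chebyshev's inequality.

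On $\mathcal R$, the set $H_s$ consists of $S\cap[s]$ together with the indices of the $\lceil\gamma s\rceil-|S\cap[s]|$ largest other responses up to time $s$. Thus all $H_s$, and hence $\mathcal T$ and $\mu$, are functions of $(S,Y_{S^c})$. The density of $Y$ is $\prod_t\phi(y_t-f(x_t(y)))$. Fixing $(S,Y_{S^c},I,j_*)$ in this density gives (2). ∎

### A.3 Proof of Theorem 3.1

Let $G=\min_{t\in I}Y_t-U$ and $a=\bar Y_I-G$. Then $a\ge U$, and both $a$ and $\mathcal R$ are determined by $(I,\mathcal Q)$. Given $(\mathcal T,I,\mathcal Q)$, the law of $G$ depends on $\mu$ only through $\Delta$. Changing $\Delta$ to $\delta$ multiplies its density by a factor proportional to $e^{(\delta-\Delta)nG}$.

Under the changed law, $\delta\in C$ has conditional probability $1-\alpha$. For the post-ADC interval, this holds by construction. For an exact $B$-valid interval, fix a selection event and consider the means $\mu\in[-B,B]^N$ with $\bar\mu_I=\delta$. They define an exponential family with sufficient statistic $\mathcal Q$, whose parameter set has nonempty interior in $\mathbf 1_I^\perp$. The statistic $\mathcal Q$ is therefore complete [16, Theorem 4.3.1], which gives the same conclusion. Hence

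$$
\mathbb E_f\Big[\mathbf 1_{\mathcal R}\,e^{(\delta-\Delta)nG}\big(\mathbf 1\{\delta\in C\}-(1-\alpha)\big)\Big]=0 .
$$

On $\mathcal R$, given $(I,\mathcal Q)$, the variable $nG$ has density proportional to $\exp(-(a-\Delta)x-x^2/(2n))$ on all of $(0,\infty)$. For constant $f$, this holds because the responses are i.i.d. For a TPE-type rule, it holds because $\mathcal T$ does not vary with $G$, by Lemma 4.1.

Since $a>\ell$ on $\mathcal R$, the variable $nG$ is stochastically smaller than $\mathsf E/(\ell-B)$. For large $N$, we obtain

$$
\big|\mathbb P_f(\delta\in C)-(1-\alpha)\big|\le\mathbb P_f(\mathcal R^c)+\mathbb E_f\big[\mathbf 1_{\mathcal R}(e^{2BnG}-1)\big]\le\mathbb P_f(\mathcal R^c)+\frac{2B}{\ell-3B}\to0 .
$$

For the $p$-value, take $\delta=0$ and replace the event $\{\delta\in C\}$ by $\{p>\alpha\}$, for each $\alpha\in(0,1)$. ∎

### A.4 Proof of Theorem 3.2

Put $d=c-\delta$ and $\beta=nd$. For $i\in I$ and $j\notin I$, take $\mu_i=c-\beta$, $\mu_j=c+\beta$, and all other means equal to $c$. Then $\bar\mu_I=\delta$. The density ratio relative to $f\equiv c$ is $e^{-\beta^2}e^{-\beta(\varepsilon_i-\varepsilon_j)}$. Summing (3) over $I,i,j$ gives

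$$
\mathbb E\big[\Lambda\,(\mathbf 1\{\delta\in C\}-(1-\alpha))\big]\ge0,\qquad \Lambda=\sum_{i\in I}\sum_{j\notin I}e^{-\beta(\varepsilon_i-\varepsilon_j)} .
$$

It suffices to show that $(d/u)^2\Lambda\to1$ in $L^1$.

Let $V=U-c$ and $T=\bar\Phi(V)$, so that $T\sim\mathrm{Beta}(n+1,N-n)$. Write $\Lambda=\Lambda_+\Lambda_-$, where

$$
\Lambda_+=\sum_{i\in I}e^{-\beta(\varepsilon_i-V)},\qquad \Lambda_-=\sum_{j\notin I}e^{-\beta(V-\varepsilon_j)} .
$$

Given $V$, these are independent sums of independent $[0,1]$-valued variables. Their conditional means are

$$
m_+=\frac{n\,r(V)}{r(\beta+V)},\qquad m_-=1+\frac{(N-n-1)\,T\,r(V)}{\Phi(V)\,r(\beta-V)},
$$

and their conditional variances are at most $m_\pm$. In probability, $NT/n\to1$ and $V/u\to1$. Since $u=o(\beta)$, we get $m_\pm d/u\to1$ in probability, and hence $(d/u)^2\Lambda\to1$ in probability.

For uniform integrability, note that $\mathbb E[\Lambda^2\mid V]\le(1+m_+)^2(1+m_-)^2$. On $\{0\le V\le\beta/2\}$,

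$$
m_+\le\frac{2(1+V)}d,\qquad m_-\le1+\frac{4(1+V)NT}{nd}.
$$

We have $\mathbb E(NT/n)^4=O(1)$. We also have $\mathbb E(1+\max(V,0))^8=O(u^8)$, because $V\le\max_t\varepsilon_t$. By the Cauchy–Schwarz inequality, this event contributes $O(u^4)$ to $\mathbb E\Lambda^2$. Its complement has probability at most $e^{-\Omega(N)}+Ne^{-\beta^2/8}=o(N^{-4})$, while $\Lambda\le N^2$ always. Thus $(d/u)^2\Lambda$ is bounded in $L^2$. ∎

### A.5 Proof of Lemma 4.2

By (2), the log density of $U$ on $(\ell,\infty)$ is, up to a constant,

$$
F(v)=\log\phi(v-\mu_{j_*})+\sum_{t\in I}\log\bar\Phi(v-\mu_t)+\sum_{t\in J}\log\big(\Phi(v-\mu_t)-\Phi(\ell-\mu_t)\big).
$$

Each term is concave, and

$$
F'(v)=p_-(v)-p_+(v)-(v-\mu_{j_*}). \tag{5}
$$

For $|v-u|\le u/2$, we have $w_t(v)=\exp(-v^2/2+\ell^2/2+O(u))$. The definition of $\mathcal R$ gives $|J|=N\exp(-\ell^2/2+O(u))$. Therefore

$$
p_-(v)=n\exp\big((u^2-v^2)/2+O(u)\big),\qquad p_+(v)\sim nv .
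$$

It follows that $F'(u-K_0)>0>F'(u+K_0)$ for a sufficiently large constant $K_0$. The mode $v_0$ thus lies within $K_0$ of $u$, and (5) gives $p_-(v_0)\sim nu$.

For $|v-u|\le K_0+1$, we have $w_t(v)=o(1)$ and

$$
w_t'(v)/w_t(v)=-(v-\mu_t)-w_t(v)=-(1+o(1))u,
$$

uniformly in $t$. Also $0\le p_+'\le n$. Put $v=v_0+x/(u\sqrt n)$. Locally uniformly in $x$, we obtain $p_-(v)\sim nu$ and $-F''(v)\sim nu^2$. Hence

$$
F(v)-F(v_0)\to-x^2/2,\qquad -F'(v)/(u\sqrt n)\to x .
$$

By concavity, $F(v)-F(v_0)\le-|x|/4$ for all $|x|\ge1$ once $N$ is large. Dominated convergence gives $u\sqrt n\,(U-v_0)\Rightarrow N(0,1)$, and $-F'(U)/(u\sqrt n)$ has the same limit. The last term of (5) is $O_P(u)$, which is negligible. The lemma follows with $K=K_0+1$. ∎

### A.6 Proof of Theorem 4.1

The interval cannot miss outside $\mathcal R$. On $\mathcal R$, the pair $(\mathcal T,I)$ is determined by the variables conditioned on in Lemma 4.1. Given those variables, the miss probability is at most $\alpha$ by the definition of $\rho_N$. This proves validity.

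The remaining claims follow once we show that $\sqrt n(\hat\Delta-\Delta)/u\Rightarrow N(0,\kappa)$ uniformly in $\theta$. With $p_\pm=p_\pm(U)$, write

$$
n(\hat\Delta-\Delta)=\Big[\sum_{t\in I}(Y_t-\mu_t)-p_+\Big]+\kappa(p_--\hat p_-)+(1-\kappa)(p_+-\hat p_+)+\kappa(p_+-p_-). \tag{6}
$$

Condition on $U=v$ with $|v-u|\le K$. The responses in $I\cup J$ are then independent truncated normal variables. All the following bounds are uniform in $v$ and $\theta$.

*First term.* It has mean zero and variance at most $n$.

*Second term.* The summand of $\hat p_-$ with index $t$ has mean

$$
w_t(v)\int_\ell^{2\ell}K_m(y,v)\,e^{\mu_t(y-v)}\,dy .
$$

For large $N$, we have $v\in[2\ell,5\ell]$. The standard Legendre polynomial of degree $j$ is bounded by $14^j$ on $[-1,7]$, so $|K_m(y,v)|\le e^{O(m)}=N^{o(1)}$.

The kernel reproduces polynomials of degree at most $m$. The degree-$m$ Taylor polynomial of $y\mapsto e^{\mu_t(y-v)}$ at $v$ therefore contributes exactly $1$ to the integral. Since $|y-v|\le u$, the Taylor remainder is at most

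$$
e^{Bu}\frac{(Bu)^{m+1}}{(m+1)!}=N^{-2+o(1)},
$$

where we used $\log(m/u)\sim\frac12\log\log N$. As $p_-(v)\le N$, the bias of $\hat p_-$ is $o(1)$.

Each summand is at most $N^{o(1)}\phi(v)/\phi(u/2)=N^{o(1)}(n/N)^{3/4}$ in absolute value. The variance of $\hat p_-$ is therefore at most $n\,(n/N)^{1/2}N^{o(1)}=o(n)$.

*Third term.* It is absent if $k=\infty$. Otherwise, set $\Psi_v(\xi)=\psi_v(\xi/v)/v$, which satisfies

$$
\int_0^\infty\Psi_v(\xi)\,\xi^je^{-\xi-\xi^2/(2v^2)}\,d\xi=\mathbf 1\{j=0\},\qquad j=0,\dots,k .
$$

As $v\to\infty$, the Gram matrix of this system converges to that of $e^{-\xi}$. The coefficients of $\Psi_v$ thus converge to those of $\Psi$. Expanding $e^{\mu_t\xi/v}$ to order $k$ gives

$$
\mathbb E\,\psi_v(Y_t-v)=r(v-\mu_t)\int_0^\infty\Psi_v(\xi)e^{\mu_t\xi/v}e^{-\xi-\xi^2/(2v^2)}d\xi=r(v-\mu_t)\big(1+O(u^{-k-1})\big).
$$

The bias of $\hat p_+$ is $O(nu^{-k})$. This is $o(u\sqrt n)$ because $n=o(u^{2k+2})$.

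The variables $v(Y_t-v)$ converge to $\mathsf E$ with all moments. By (4), each summand of $\hat p_+$ has variance $(k+o(1))u^2$ and third absolute moment $O(u^3)$. Lyapunov's theorem gives $(p_+-\hat p_+)/(u\sqrt n)\Rightarrow N(0,k)$ conditionally on $U$.

*Fourth term.* It is a function of $U$, so it is asymptotically independent of the third term. Lemma 4.2 gives its limit.

After division by $u\sqrt n$, the first two terms of (6) vanish. The limit is centered normal with variance $\kappa^2+(1-\kappa)^2k=\kappa$ for finite $k$, and with variance $1$ for $k=\infty$. ∎

### A.7 Proof of Theorem 5.1

We construct priors that move $\Delta$ on the scale $u/\sqrt n$ while changing the law of the data by a Gaussian shift. Put $\kappa=k/(k+1)$.

**Step 1: The base prior.** Let $\nu$ be the uniform law on $[-B,B]$. For $q\in\mathbb R$, let

$$
\pi(d\mu)\propto\nu(d\mu)/\bar\Phi(q-\mu).
$$

Consider a generic pair with $\mu\sim\pi$ and $Y\mid\mu\sim N(\mu,1)$. Given $Y>q$, the law of $\mu$ is $\nu$. By continuity, we can choose $q$ so that $\mathbb P(Y>q)=n/N$. Then $|q-\bar\Phi^{-1}(n/N)|\le B$, so $q\sim u$.

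Let $Q_0$ be the law of $N$ independent such pairs. It is the law of $(\mu_t,Y_t)_{t\le N}$ when the values of $f$ are i.i.d. from $\pi$, because the rule is non-repeating. Attainability therefore gives $Q_0(|C|\le L_N)\to1$.

For $y\ge B$, the hazard rate of $Y$ is

$$
\lambda(y)=\mathbb E[r(y-\mu)\mid Y>y]\in[y-B,\ y+B+1].
$$

Hence $\mathbb P(Y>q+x/u)=(n/N)e^{-(1+o(1))x}$ uniformly in $|x|\le1$. Put $\zeta=u\sqrt n\,(U-q)$. The event $\{U>v\}$ says that more than $n$ responses exceed $v$. The binomial central limit theorem and Chernoff's bound then give, for a constant $c_0>0$,

$$
\zeta\Rightarrow N(0,1),\qquad Q_0(|\zeta|>x)\le2e^{-c_0x^2}\quad(0\le x\le\sqrt n). \tag{7}
$$

**Step 2: The perturbation.** Let $b=1-\Psi/(k+1)$. By (4),

$$
b(0)=0,\qquad \mathbb Eb(\mathsf E)=\mathbb Eb(\mathsf E)^2=\kappa .
$$

The law of $\mu$ given $Y=q$ is $\nu_q(d\mu)\propto r(q-\mu)\nu(d\mu)$, and $d\nu_q/d\nu\to1$ uniformly. Let $h$ be the polynomial of degree at most $k$ with

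$$
\int h(\mu)\mu^j\,d\nu_q=u^jb^{(j)}(0),\qquad j=0,\dots,k .
$$

The Gram matrix converges to a nonsingular limit. Thus $\|h\|_\infty=O(u^k)=o(\sqrt n)$ on $[-B,B]$.

Define $g(y)=\mathbb E[h(\mu)\mid Y=y]$ and $\bar g(v)=\mathbb E[g(Y)\mid Y>v]$. We have

$$
g(q+\xi/u)=\frac{\int h\,e^{\mu\xi/u}d\nu_q}{\int e^{\mu\xi/u}d\nu_q}.
$$

By Taylor's theorem, the numerator is $b(\xi)+O(u^{-1}|\xi|^{k+1}e^{B|\xi|/u})$. The denominator lies between $e^{-B|\xi|/u}$ and $e^{B|\xi|/u}$. For large $N$, it follows that

$$
g(q+\xi/u)=b(\xi)+O(u^{-1}e^{|\xi|/8})\quad\text{uniformly in }\xi\in\mathbb R .
$$

Let $|v-q|\le1/u$. By the hazard bound, $u(Y-v)$ given $Y>v$ converges in law to $\mathsf E$ and is stochastically smaller than $2\mathsf E$. Also $\bar g'=\lambda\cdot(\bar g-g)$. On this range of $v$, we conclude that

$$
\mathbb E[|g(Y)|^3\mid Y>v]=O(1),\qquad \bar g'(v)=O(u).
$$

If moreover $u(v-q)\to0$, then

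$$
\bar g(v)\to\kappa,\qquad \operatorname{Var}(g(Y)\mid Y>v)\to\kappa(1-\kappa),\qquad \bar g'(v)\sim\kappa u. \tag{8}
$$

**Step 3: The law of the data.** For fixed $a\ge0$ and large $N$, define a probability law $Q_a$ by

$$
\frac{dQ_a}{dQ_0}\propto\prod_{t\in I}\Big(1+\frac{a\,h(\mu_t)}{\sqrt n}\Big).
$$

For each $I$, this is a mixture of the kind permitted after (3). Hence $Q_a(\Delta\in C)\ge1-\alpha$.

The likelihood ratio of the $Y$-marginals is $R_a=AD/\mathbb E_0D$, where

$$
A=\prod_{t\in I}\frac{1+a\,g(Y_t)/\sqrt n}{1+a\,\bar g(U)/\sqrt n},\qquad D=\Big(\frac{1+a\,\bar g(U)/\sqrt n}{1+a\,\bar g(q)/\sqrt n}\Big)^n .
$$

Indeed, under $Q_0$ and given $(I,U)$, the winners are i.i.d. from the law of $Y$ given $Y>U$, so $\mathbb E_0[A\mid U]=1$.

Put $\zeta'=n^{-1/2}\sum_{t\in I}(g(Y_t)-\bar g(U))$. By (7), (8) and Lyapunov's theorem, $\zeta'\Rightarrow N(0,\kappa(1-\kappa))$, asymptotically independently of $\zeta$. Taylor expansion gives

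$$
\log A=a\zeta'-\tfrac12a^2\kappa(1-\kappa)+o_P(1),\qquad \log D=a\kappa\zeta+o_P(1).
$$

On $\{|\zeta|\le\sqrt n\}$, we have $D\le e^{O(|\zeta|)}$. Everywhere, $D\le e^{O(\sqrt n\|h\|_\infty)}=e^{o(n)}$. By (7), $D$ is bounded in $L^2$, and so $\mathbb E_0D\to e^{a^2\kappa^2/2}$. Therefore

$$
\log R_a=a\,\Xi-\tfrac12a^2\kappa+o_P(1),\qquad \Xi=\zeta'+\kappa\zeta\Rightarrow N(0,\kappa). \tag{9}
$$

The limit of $R_a$ has mean one, so $R_a$ is uniformly integrable. Consequently, events about $Y$ whose $Q_0$-probability vanishes also have vanishing $Q_a$-probability. In particular, $Q_a(|C|\le L_N)\to1$, and $\zeta$ is tight under $Q_a$.

**Step 4: The law of the target.** Under $Q_a$, given $I$ and $U=v$, the means of the winners are i.i.d. Their law is proportional to

$$
(1+ah(\mu)/\sqrt n)\,\bar\Phi(v-\mu)\,\pi(d\mu).
$$

Let $M(v)$ be the mean of this law. Since $r$ is 1-Lipschitz,

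$$
|M'(v)|=|\operatorname{Cov}(\mu,r(v-\mu))|\le B^2 .
$$

Thus $\Delta=M(U)+O_P(n^{-1/2})=M(q)+O_P(n^{-1/2})$. Because $\nu$ is centered and $\int h\,d\nu=\bar g(q)$,

$$
M(q)=\frac{a\int h(\mu)\mu\,d\nu}{\sqrt n+a\,\bar g(q)} .
$$

The integral $\int h(\mu)r(q-\mu)\,d\nu$ is a multiple of $\int h\,d\nu_q=b(0)=0$. Hence

$$
\int h(\mu)\mu\,d\nu=\mathbb E[h(\mu)Y\mid Y>q]=\mathbb E[g(Y)Y\mid Y>q]=q\,\bar g(q)+O(1/u)\sim\kappa u .
$$

We conclude that $\sqrt n\,\Delta/u\to a\kappa$ in $Q_a$-probability.

**Step 5: The length.** Suppose that $L_N\sqrt n/u\to L<\infty$ along a subsequence. Fix $a>L/\kappa$ and an integer $d\ge1$. For $j=0,\dots,d$, let $A_j$ be the event that $C$ is nonempty and bounded and that its midpoint, multiplied by $\sqrt n/u$, lies at distance less than $a\kappa/2$ from $ja\kappa$.

These events are disjoint. Steps 3 and 4 give $\liminf Q_{ja}(A_j)\ge1-\alpha$. By (9) and uniform integrability,

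$$
(d+1)(1-\alpha)\le\lim\mathbb E_0\max_{0\le j\le d}R_{ja}=\int\max_{0\le j\le d}\phi(x-ja\sqrt\kappa)\,dx=1+d\,\big(2\Phi(a\sqrt\kappa/2)-1\big).
$$

Letting $d\to\infty$ gives $a\sqrt\kappa\ge2z$. Letting $a\downarrow L/\kappa$ gives $L\ge2z\sqrt\kappa$. ∎

### A.8 Proof of Proposition 5.1

Let $q=\bar\Phi^{-1}(n/N)$ and $W=\sum_{t\le N}(Y_t-q)_+$. Put $Z=\sum_{t\in I}Y_t-nq-\mathbb EW$. For $0<\delta\le B$, apply (3) with $\mu=\delta\mathbf 1_I$ and sum over $I$. This gives

$$
\mathbb E\big[e^{\delta Z}(\mathbf 1\{\delta\in C\}-(1-\alpha))\big]\ge0,
$$

and hence $\mathbb P(\delta\in C)\ge1-\alpha-\mathbb E|e^{\delta Z}-1|$.

Let $n'$ be the number of responses above $q$, and let $Y_{(n)}$ be the $n$-th largest response. Then

$$
0\le W-\mathbb EW-Z\le|n'-n|\,|Y_{(n)}-q|=O_P(\sqrt n)\,O_P\big(1/(q\sqrt n)\big)=o_P(1).
$$

Given $Y_t>q$, the excess $Y_t-q$ is stochastically smaller than $\mathsf E/q$. Thus $\operatorname{Var}W\le2n/q^2=O(1)$, and

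$$
\log\mathbb Ee^{2(W-\mathbb EW)}\le n\,\mathbb E\big[e^{2\mathsf E/q}-1-2\mathsf E/q\big]=O(n/q^2)=O(1).
$$

So $Z$ is tight and $\mathbb Ee^{2Z}$ is bounded. It follows that $\limsup_N\mathbb E|e^{\delta Z}-1|\to0$ as $\delta\downarrow0$, which proves the first claim.

Finally, $\mathbb P(0\in C)\ge1-\alpha$. If $\alpha<1/2$ and $\delta$ is small, then $C$ contains both $0$ and $\delta$ with probability bounded away from zero. ∎
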